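# Beyond the IOC algorithm: Tight Probe Bounds for Many-Class Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much can be saved by classifying a query without finding its $k$ nearest neighbors. We count worst-case *probes*, each of which returns the distance from the query to the $j$-th nearest point of one class. With two classes and odd $k$, two probes decide the vote. Liu, Yang and Moore introduced the elimination rule IOC to obtain a similar saving with $m\ge3$ classes.

We prove that for $m\ge3$, every rule that uses only the vote counts, and elects a majority class when there is one, needs $\Theta(m\log(2+k/m))$ probes. This is the cost of finding the neighbors. For $k\ge m^3$, IOC needs exactly $m(m+1)/2-1$ deterministic probes, even with a free choice of elimination order. With $k=5$ and $m=3$, IOC can need distances to $\Omega(n)$ of the $n$ training points on data where neighbor search takes $O(\log n)$ time.

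We then construct a rule, RACE, that depends only on the ordered $k$ nearest neighbors, elects a majority class when there is one, and takes $O(m+\log\log k)$ probes. For $m\ge3$ this is optimal among all rules with these two properties, even with randomization.

**Keywords:** k nearest neighbor, classification, lower bound, query complexity

## 1. INTRODUCTION

This paper studies the limits of an idea of Liu, Moore and Gray [9]: a classifier has to name a class, which may be much easier than naming the neighbors. Their KNS3 algorithm keeps a metric tree for each of two classes. For $k=2h-1$, it decides the vote by asking which class has the closer $h$-th nearest point.

Liu, Yang and Moore [10] argued informally that this shortcut is unavailable for plurality voting among many classes, and so they changed the rule. Their IOC algorithm repeatedly deletes classes with at most the average number of votes, and refills the neighborhood from the remaining classes. Their work leaves three questions. Is the obstacle real? Does IOC remove it? What is the best possible change of rule?

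We answer all three in a model where any order statistic of a single class is available at unit cost. Call a rule *local* if it depends only on the $k$ nearest neighbors. Say that it *respects majorities* if it elects any class holding more than $k/2$ of them.

**Table 1: Worst-case number of probes for $m\ge3$ classes.**

| Task | Probes | Source |
|---|---|---|
| Finding the $k$ nearest neighbors | $O(m\log(2+k/m))$ | [4] |
| Any majority-respecting function of the vote counts | $\Theta(m\log(2+k/m))$ | Theorem 1 |
| IOC, for $k\ge m^3$ | $m(m+1)/2-1$ | Theorem 2 |
| Best local, majority-respecting rule | $\Theta(m+\log\log k)$ | Theorems 4, 5 |

The lower bounds are unconditional and hold, up to constant factors, for randomized algorithms. They show that the obstacle is real, and that it applies to every majority-respecting way of counting the votes. IOC removes the dependence on $k$, but for $m^3\le k\le2^{o(m)}$ it costs asymptotically more than the search it avoids. It also gives up locality, which can be exponentially expensive (Theorem 3). Using the *order* of the neighbors keeps locality and reduces $m\log(k/m)$ to $m+\log\log k$.

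## 2. THE PROBE MODEL

Fix a query $\mathsf q$. Let $a_i(1)<\dots<a_i(k)$ be its distances to the $k$ nearest points of class $i$, and put $a_i(j)=\infty$ for $j>k$. We assume that all finite entries are distinct. A *probe* reads one entry $(i,j)$, and all other computation is free. A randomized algorithm with $Q$ probes never makes more than $Q$, and errs with probability at most $1/3$ on each input.

An entry is *inside* if it is among the $k$ smallest. The *vote count* $c_i$ is the number of inside entries of class $i$. A rule is local if its output is a function of the inside entries, including their classes and values. We write $N_i(t)=|\{j:a_i(j)\le t\}|$ and $N(t)=\sum_iN_i(t)$. Logarithms are to base 2, and $\log\log k$ is read as 1 for $k<4$.

The vector $c$ identifies the set of $k$ nearest neighbors. It can be found with $O(m\log(2+k/m))$ probes by selection from sorted lists [4, 7].

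Our lower bounds use the standard block sensitivity argument [12].

**Lemma 1.** *Suppose that inputs $X$ and $X'$ differ only on a set $P$ of entries, and that no answer is correct for both. Then on input $X$, a randomized algorithm probes $P$ with probability at least $1/3$. A deterministic algorithm always does.*

*Proof.* With the same coins, the two executions coincide unless $P$ is probed. An answer correct for $X$ is returned with probability at least $2/3$ on $X$ and at most $1/3$ on $X'$. For deterministic algorithms these probabilities are 1 and 0. ∎

A *three-level input* has
$$a_i(j)=\lambda_{ij}+\frac{jm+i}{(k+2)m},$$
where the *level* $\lambda_{ij}\in\{1,2,3\}$ is nondecreasing in $j$. Entries are ordered first by level, and on such inputs a probe has only three possible answers.

## 3. LOWER BOUNDS

### 3.1 Counting votes is as hard as search

**Theorem 1.** *Let $m\ge3$. Let $f$ be any function of the vote counts such that $f(c)\ne f(c')$ whenever $c_1>k/2$ and $c'_2>k/2$. A randomized algorithm for $f$ needs*
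$$Q\ge(m-2)\max\Big\{\frac16,\frac{\log w}{16}\Big\},\qquad w=1+\Big\lfloor\frac{k-1}{2(m-2)}\Big\rfloor$$
*probes. Hence $f$ has probe complexity $\Theta(m\log(2+k/m))$.*

*Proof.* Let $z=(z_3,\dots,z_m)\in\{0,\dots,w-1\}^{m-2}$, and let $s<k/2$ be the sum of its coordinates. Consider the count vectors $(u,k-s-u,z)$ for $0\le u\le k-s$. Class 2 has a majority at one end and class 1 at the other, so $f$ changes at some step. Thus there is a vector $y=(y_1,y_2,z)$ with sum $k-1$ such that
$$f(y+e_1)\ne f(y+e_2),$$
where $e_i$ is the $i$-th unit vector. For every $l\ge3$, the value $f(y+e_l)$ differs from at least one of these two. So for some $p\in\{1,2\}$, at least $(m-2)/2$ classes $l\ge3$ satisfy $f(y+e_l)\ne f(y+e_p)$.

Define a three-level input $X_z$. Put the entries $(i,j)$ with $j\le y_i$ at level 1, the entry $(p,y_p+1)$ at level 2, and all others at level 3. Its count vector is $y+e_p$. Moving the single entry $(l,z_l+1)$ to level 1 changes the count vector to $y+e_l$.

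Call a probe a *hit* if it reads $(l,z_l+1)$ for some $l\ge3$. Let $J$ be the number of classes hit on $X_z$. Lemma 1 gives $\mathbb E J\ge(m-2)/6$ for every $z$. In particular $Q\ge(m-2)/6$.

Now draw $z$ uniformly, and fix the coins so that $\mathbb E_zJ\ge(m-2)/6$. Let $W$ record, for each probe, the level returned and whether the probe was a hit. Then $W$ takes at most $6^Q$ values. It determines the positions probed, and therefore $J$ of the coordinates of $z$. Taking entropies,
$$(m-2)\log w\le \mathbf H(W)+\mathbf H(z\mid W)\le Q\log6+(m-2-\mathbb E_zJ)\log w .$$
Since $6\log6<16$, the bound follows. The matching upper bound is to find $c$. ∎

**Remarks.** Theorem 1 covers plurality voting with ties broken by any function of the counts. It also covers the single bit "does class 1 have a majority?", which is the threshold function $\mathsf{tNN}(\mathsf q,\mathcal T,T_1,k,\lfloor k/2\rfloor)$ of [10]. So one call to the subroutine on which IOC is built already costs as much as search.

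### 3.2 The exact cost of IOC

Suppose that $r\ge2$ classes survive. The *votes* of a class are its points among the $k$ nearest points of surviving classes. A class is a *loser* if it has fewer than
$$L_r=\lfloor k/r\rfloor+1$$
votes. A *run* of IOC deletes in each round a nonempty set of losers, never all the survivors, until one class remains.

This definition covers both the batch version and the dove-tailed version in [10]. Those versions also stop early at a majority. That does not affect the output, because deletions never reduce a survivor's votes and a majority class is never a loser. An algorithm *computes IOC* if it returns the output of some run.

**Theorem 2.** *For all $k$ and $m\ge2$, IOC can be computed with $m(m+1)/2-1$ probes. If $k\ge m^3$, every deterministic algorithm needs this many, and every randomized algorithm needs at least a third as many.*

*Proof.* For the upper bound, probe $a_i(L_r)$ for each of the $r$ survivors, and delete the class with the largest value. If that class had $L_r$ votes, all $r$ survivors would, which is impossible because $rL_r>k$. So it is a loser. The total cost is $\sum_{r=2}^m r=m(m+1)/2-1$.

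For the lower bound, put $L_{m+1}=0$. Since $k\ge m^3$, for $2\le r\le m$ we have $L_r>r$ and $L_r-L_{r+1}\ge r$. Together with $k<rL_r\le k+r$, this gives
$$(r-1)L_r+L_{r+1}\le k<rL_r,\qquad (r-1)L_r<k. \tag{1}$$
For $2\le r\le m$ and $1\le i\le r$, define the block
$$P_{r,i}=\{(i,j):L_{r+1}<j\le L_r\}.$$
These are $m(m+1)/2-1$ disjoint blocks. The *tail* of class $r$ consists of its entries with $j>L_{r+1}$, and it begins with $P_{r,r}$.

*The base input.* We list the entries in order of increasing distance. For $r=m,m-1,\dots,2$, list $P_{r,1},\dots,P_{r,r-1}$ and then the tail of class $r$. Finish with the rest of class 1.

Suppose that the survivors are $1,\dots,r$. By (1), each class $i<r$ has $L_r$ votes, and class $r$ has $k-(r-1)L_r<L_r$. So $r$ is the only loser. By induction, every run outputs class 1.

*Changing one block.* We now change only the values in $P_{r,i}$, keeping each class sorted. Neither change below affects the rounds with more than $r$ survivors.

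- If $i<r$, move $P_{r,i}$ to just after the tail of class $r$. With $r$ survivors, class $i$ has $L_{r+1}<L_r$ votes. Class $r$ has $k-(r-2)L_r-L_{r+1}\ge L_r$ votes, and the others have $L_r$. The only loser is $i$.
- If $i=r$, move $P_{r,r}$ to just before $P_{r,1}$. With $r$ survivors, class $r-1$ has $k-(r-1)L_r<L_r$ votes and all others have $L_r$. The only loser is $r-1$.

In both cases class $r$ survives the round. Consider any later round, with $\rho$ survivors including class $r$, where $2\le\rho\le r-1$. By (1), $L_r<k/\rho$. Each other survivor has exactly $L_r$ votes, and class $r$ takes the remaining $k-(\rho-1)L_r>k/\rho$. So class $r$ is never a loser, and every run outputs $r\ne1$.

Apply Lemma 1 to each block and sum over the blocks. ∎

### 3.3 The cost of giving up locality

Theorem 2 concerns large $k$. The next result concerns $k=5$, a value used in the experiments of [10], and counts distance computations.

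A finite metric space has *expansion at most $C$* if doubling the radius of a ball centered at one of its points multiplies the size of the ball by at most $C$. Elkin and Kurlin [3, Theorem 4.9] prove the following. If the training set together with $\mathsf q$ has expansion at most $C$, a compressed cover tree finds the $k\ge2$ nearest neighbors in time $O(C^{O(1)}(k+\log n)\log k)$. For fixed $k$ and $C$, every local rule therefore needs only $O(\log n)$ distance computations.

**Theorem 3.** *Let $k=5$, $m=3$ and $n=2^H-1$ with $H\ge4$. There are a Euclidean training set of size $n$ and a family of queries such that:*

1. *the training set together with any one query has expansion at most 4;*
2. *any randomized algorithm that computes IOC, and accesses the query only through its distances to training points, needs at least $(n-1)/6$ of them, whatever preprocessing it does.*

*Proof.* Identify $u\in\{0,\dots,n\}$ with its $H$-bit string. Take orthonormal vectors $e_\sigma$, one for each nonempty string $\sigma$ of length at most $H$, and one further orthonormal vector $e_*$. Put
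$$x_u=\sum_{j=1}^H\omega_je_{u_1\cdots u_j},\qquad\text{where }\ 2\sum_{j>p}\omega_j^2=4^{H-p}\ \text{ for }0\le p<H.$$
Then $\omega_H=\sqrt2$. If the longest common prefix of $u\ne v$ has length $p$, then $\|x_u-x_v\|=2^{H-p}$. The training points are $x_1,\dots,x_n$.

For numbers $0\le\epsilon_u\le\eta=1/(10n)$, let
$$\mathsf q=x_0+\sum_{u=1}^n\epsilon_ue_u+\epsilon_*e_*,$$
where $\epsilon_*$ is chosen so that $\|\mathsf q-x_0\|=1/10$. Then
$$\|\mathsf q-x_u\|^2=\|x_0-x_u\|^2+\tfrac1{100}-2\sqrt2\,\epsilon_u .$$
So changing $\epsilon_u$ changes only the distance to $x_u$.

Among $x_0,\dots,x_n$, quadrupling a radius at most quadruples the size of a ball. Replacing $x_0$ by $\mathsf q$ changes each distance by at most 5%. This proves part 1.

Let $F=2^{H-1}$. Give $x_1,x_2,x_F$ class 1. Give $x_3,x_4$ and all $x_u$ with $u>F$ class 2. Give all other points class 3.

For $\epsilon_u=\eta/(u+1)$, the distances increase with $u$. The first vote is $(2,2,1)$, so class 3 is the only loser. Then $x_F$ becomes the fifth neighbor, and class 1 wins. If we raise $\epsilon_u$ to $\eta$ for a single $u>F$, then $x_u$ takes the place of $x_F$, and class 2 wins. There are $(n-1)/2$ such $u$, so the argument of Lemma 1 proves part 2. ∎

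### 3.4 A lower bound for every local rule

Say that a class *wins the race to $\ell$* if it minimizes $a_i(\ell)$. This takes $m$ probes to decide. The race to $\lceil k/2\rceil$ respects majorities, but is not local. The race to $\lceil k/m\rceil$ is local, but need not respect majorities. Having both properties forces a dependence on $k$.

**Theorem 4.** *For $m\ge3$, every local rule that respects majorities needs $\Omega(m+\log\log k)$ probes, even with randomization.*

*Proof.* Put class 1 at level 2 and all other classes at level 3. Moving all of any class $l\ne1$ to level 1 changes the output from 1 to $l$. By Lemma 1, $Q\ge(m-1)/3$.

For the second term, let $M=\lfloor k/2\rfloor+1$. Let $d\le(k-2)/4$ be a power of 4, and put
$$g=k-M-2d\ge0,\qquad I_d=\{g+1,\dots,M-d\}.$$
Every $j\in I_d$ satisfies $d\le M-j\le2d+1$. So the sets $I_d$ are disjoint.

We define four three-level inputs. In each, the first $2d$ entries of class 3 are at level 1, and all other entries of classes $3,\dots,m$ are at level 3. The first $g$ entries of classes 1 and 2 are at level 1. The remaining levels are:

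| | class 1, $j\in I_d$ | class 1, $j>M-d$ | class 2, $j\in I_d$ | class 2, $j>M-d$ |
|---|---|---|---|---|
| $X_1$ | 1 | 2 | 3 | 3 |
| $X_2$ | 1 | 2 | 1 | 3 |
| $X_3$ | 1 | 3 | 1 | 2 |
| $X_4$ | 3 | 3 | 1 | 2 |

The input $X_1$ has $(M-d)+g+2d=k-d$ entries at level 1. The next $d$ entries belong to class 1, which therefore has $M$ votes and wins. Symmetrically, class 2 wins on $X_4$.

The inputs $X_2$ and $X_3$ have the same level-1 entries, and there are $2M>k$ of them. By locality, they have the same output. Hence the output differs between $X_1$ and $X_2$, or between $X_3$ and $X_4$. Each of these pairs differs only at indices $j\in I_d$. By Lemma 1, on $X_1$ or on $X_4$ the algorithm probes such an index with probability at least $1/3$.

With its coins fixed, the algorithm acts on three-level inputs as a ternary tree with fewer than $3^Q$ probing nodes. For each $d$, with probability at least $1/3$ this tree contains a probe with index in $I_d$. There are $\Omega(\log k)$ values of $d$, so $3^Q=\Omega(\log k)$. ∎

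## 4. THE RACE ALGORITHM

We now construct a rule that meets the bound of Theorem 4. Throughout, $m\ge3$.

### 4.1 RACE: high-level description

RACE outputs the winner of a race whose length depends on the query. The race must be short enough to finish inside, and long enough that a majority class cannot lose it.

Suppose that two classes are each close to $k/2$ votes, and the other classes hold $s$ votes in total. Then a race to about $k/2-D$ meets both conditions for any $D$ between $s/2$ and $s$. So we need to know $s$ only to within a constant factor, which leaves $O(\log k)$ possibilities. The difficulty is to choose among them using inside entries only, and without paying $m$ probes at each step of a binary search.

### 4.2 The two stages

**Stage 1.** Put
$$b=\Big\lceil\frac{k}{6(m+1)}\Big\rceil,\qquad K=\Big\lfloor\frac{k-m(b-1)}b\Big\rfloor .$$
Call the entries $a_i(b),a_i(2b),\dots$ *markers*. Merge the $m$ lists of markers up to the $K$-th smallest marker, $\tau$. Since $1\le K\le6(m+1)$, this takes $O(m)$ probes. Let $\hat c_i=b\lfloor N_i(\tau)/b\rfloor$, which is known from the merge.

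We have $\sum_i\hat c_i=Kb\ge k-(m+1)(b-1)>5k/6$ and $N(\tau)\le Kb+m(b-1)\le k$. Therefore
$$\tau\text{ is inside},\qquad N(\tau)>5k/6,\qquad c_i-k/6<\hat c_i\le c_i. \tag{2}$$

If fewer than two classes have $\hat c_i>k/3$, output the winner of the race to $\ell_0=\max_i\hat c_i$. Otherwise exactly two classes, $A$ and $B$, have $\hat c_i>k/3$. Let $O$ be the set of the other classes, and continue.

**Stage 2.** Put $h=\lceil k/2\rceil$ and $D_{\max}=h-\lfloor k/3\rfloor-1\ge0$. Define
$$D_0=0,\qquad D_{v+1}=\min\{\lfloor3D_v/2\rfloor+1,\;D_{\max}\},$$
and stop at the first $V$ with $D_V=D_{\max}$. Then $V=O(\log k)$ and
$$D_u\le(2/3)^{v-u}D_v\qquad(u\le v<V). \tag{3}$$
Let
$$\theta_v=\min\{a_A(h-D_v),\,a_B(h-D_v)\},\qquad R_G(v)=\sum_{i\in G}N_i(\theta_v),$$
and write $R=R_O$. Both quantities are nonincreasing in $v$. Also $\theta_V\le\tau$.

For a nonempty $G\subseteq O$, let $\beta=\lfloor D_v/(2|G|)\rfloor+1$. We say that $\mathsf{Test}(G,v)$ *passes* if
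$$\sum_{i\in G}\beta\,\lfloor N_i(\theta_v)/\beta\rfloor\le 3D_v/2 .$$
The rounding loses at most $|G|(\beta-1)\le D_v/2$. Hence
$$\text{pass}\Rightarrow R_G(v)\le2D_v,\qquad\text{fail}\Rightarrow R_G(v)>3D_v/2. \tag{4}$$

The test takes $O(|G|)$ probes. For each $i\in G$, read $a_i(\beta),a_i(2\beta),\dots$ until an entry exceeds $\theta_v$. Once $3|G|$ entries below $\theta_v$ have been read in total, the test has failed and we stop.

Let $v^*$ be the least $v<V$ for which $\mathsf{Test}(O,v)$ passes, or $V$ if there is none. **RACE outputs whichever of $A$ and $B$ attains $\theta_{v^*}$.**

### 4.3 Evaluating the rule

Gao et al. [5] showed that the maximum of $n$ numbers of $w$ bits can be found with $O(n+w)$ unary predicates. We need the predicates to be thresholds, so we include a folklore proof.

**Lemma 2.** *The maximum $\mu$ of $n$ integers of $w$ bits can be found with $O(n+w)$ questions of the form "is $x_i\ge v$?".*

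*Proof.* For a bit string $\sigma$, let $\mathrm{lo}(\sigma)$ and $\mathrm{hi}(\sigma)$ be the least and greatest $w$-bit integers with prefix $\sigma$. We maintain a string $\sigma$, initially empty, with the invariant that $\mu$ is the maximum of $\mathrm{lo}(\sigma)$ and the numbers not yet discarded.

A *pass* starts with $|\sigma|<w$ and with $\sigma$ known to be a prefix of $\mu$. It appends bits to $\sigma$ and attaches one number to each new bit. A number attached to the last bit of a prefix $\sigma'$ is at most $\mathrm{hi}(\sigma')$. Each undiscarded number $x$ is processed in turn:

1. While $x>\mathrm{hi}(\sigma)$, delete the last bit of $\sigma$ and discard the number attached to it.
2. If $|\sigma|=w$, discard $x$. Otherwise append 1 if $x\ge\mathrm{lo}(\sigma1)$, append 0 if not, and attach $x$ to the new bit.

Then scan the attached numbers from last to first. Whenever one exceeds $\mathrm{hi}(\sigma)$, cut $\sigma$ back to end at that number's bit, and discard the numbers attached to the removed bits.

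Whenever $\sigma$ is shortened, the old $\mathrm{lo}(\sigma)$ and the numbers discarded are smaller than a number that is kept. A number discarded in step 2 is at most $\mathrm{lo}(\sigma)$, and appending a bit never raises $\mathrm{lo}(\sigma)$ above $\mu$. So the invariant is preserved.

After the scan, all remaining numbers are at most $\mathrm{hi}(\sigma)$, so $\sigma$ is a prefix of $\mu$. A pass over $n'$ numbers asks $O(n')$ questions, fixes some number $l\ge1$ of new bits, and leaves $l$ numbers. The passes after the first therefore ask $O(w)$ questions in total. ∎

**Lemma 3.** *The index $v^*$ can be found with $O(m+\log\log k)$ probes.*

*Proof.* We first locate $v^*$ to within $O(\log m)$, and then to within $O(1)$.

*Step 1.* For $i\in O$, let $x_i$ be the least $v<V$ with $N_i(\theta_v)\le2D_v$, or $V$ if there is none. This condition is monotone in $v$. So for $1\le v\le V$, we have $x_i\ge v$ exactly when $a_i(2D_{v-1}+1)<\theta_{v-1}$, which takes three probes to check.

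By Lemma 2 we find $x=\max_ix_i$ with $O(m+\log\log k)$ probes. By (4), $\mathsf{Test}(O,v)$ fails for every $v<x$, so $v^*\ge x$. If $x=V$, we are done. Otherwise $R(x)\le2mD_x$.

*Step 2.* Keep a list $U$, initially $O$, and run epochs $v=x,x+1,\dots$ while $v<V$. In epoch $v$, apply $\mathsf{Test}(\cdot,v)$ to the first $1,2,4,\dots$ classes of $U$, and finally to all of $U$, stopping at the first failure.

- If no test fails, stop and set $\bar v=v$.
- If a test fails, remove from $U$ the last set that passed in this epoch, if any, and start the next epoch.

If the epochs run out, set $\bar v=V$.

An epoch that fails and removes $g$ classes costs $O(g+1)$ probes. An epoch without failure costs $O(m)$, and there is at most one. A failure in epoch $v$ implies $3D_v/2<R(v)\le2mD_x$. Then $D_x>0$, and (3) gives $v-x=O(\log m)$. So Step 2 costs $O(m)$ probes in total.

*Step 3.* We claim that $\bar v-1\le v^*\le\bar v+4$.

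The lower bound is clear if $\bar v=x$. Otherwise epoch $\bar v-1$ failed. For every $u\le\bar v-2$, (3) and (4) then give
$$R(u)\ge R(\bar v-1)>\tfrac32D_{\bar v-1}\ge2D_u,$$
so $\mathsf{Test}(O,u)$ fails.

For the upper bound, we may assume $\bar v+4<V$. Then $O$ is partitioned into sets, at most one for each epoch $u\le\bar v$, and each set passed its test in its epoch. Since the $\theta_v$ are nonincreasing,
$$R(\bar v+4)\le\sum_{u\le\bar v}2D_u\le6D_{\bar v}\le\tfrac32D_{\bar v+4}.$$
So $\mathsf{Test}(O,\bar v+4)$ passes, which proves the claim.

At most six further tests, of $O(m)$ probes each, now determine $v^*$. ∎

### 4.4 Theoretical analysis

**Theorem 5.** *For $m\ge3$ and all $k$, RACE is local, respects majorities, and can be computed deterministically with $O(m+\log\log k)$ probes.*

*Proof.* The probe bound follows from the cost of Stage 1 and Lemma 3.

*Locality.* By (2), everything in Stage 1 is determined by the inside entries. This includes the race to $\ell_0$, which ends at a marker no larger than $\tau$.

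In Stage 2, if $\mathsf{Test}(O,v)$ passes, then by (4),
$$N(\theta_v)\le2(h-D_v)-1+2D_v=2h-1\le k.$$
So the test passes exactly when $\theta_v$ is inside and the rounded sum is at most $3D_v/2$. This event is determined by the inside entries, and hence so is $v^*$. The entry $\theta_{v^*}$ is inside, either by the last display or because $\theta_V\le\tau$. So its class is determined as well.

*Majorities.* By (2), a majority class has $\hat c_i>k/3$. If RACE stops in Stage 1, it is the only such class and is output.

Otherwise it is one of the two leading classes, say $A$. All other classes together hold at most $h-1$ votes. Suppose that $B$ is output. Then $c_B\ge h-D_{v^*}$, so $v^*\ge1$, and the classes in $O$ hold at most
$$D_{v^*}-1\le\tfrac32D_{v^*-1}$$
votes. The entry $\theta_{v^*-1}\le a_A(h)$ is inside. Hence $R(v^*-1)\le\frac32D_{v^*-1}$, and $\mathsf{Test}(O,v^*-1)$ passes. This contradicts the choice of $v^*$. ∎

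A cheap rule is useful only if it also classifies well. We use the large-sample setting of [10, Theorem 3], in which the labels of successive neighbors are independent draws from the conditional class probabilities at $\mathsf q$.

**Theorem 6.** *Suppose that these labels are independent with probabilities $p_1>p_2\ge\dots\ge p_m$, and let $\delta=p_1-p_2$. Then RACE outputs class 1 with probability at least $1-m\exp(-k\delta^2/(12p_1))$.*

*Proof.* The output wins the race, among all classes, to some length $\ell$. In Stage 1, $\ell=\ell_0$. In Stage 2, $\ell=h-D_{v^*}>k/3$, and the classes in $O$ cannot win this race because they hold fewer than $k/3$ votes.

Let $Y$ be the number of class-1 labels among the first $\lceil5k/6\rceil$ neighbors. We have $\ell_0>5k/(6m)>5(b-1)$. By (2),
$$Y\le N_1(\tau)\le\ell_0+b-1\le6\ell_0/5 .$$
So $\ell\ge\min\{5Y/6,\,k/3\}$. Since $\mathbb EY\ge5p_1k/6$, the Chernoff bound gives
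$$\Pr[Y<0.4\,p_1k]\le \exp\big(-\tfrac12(0.52)^2\cdot\tfrac56p_1k\big)\le e^{-p_1k/12}\le e^{-k\delta^2/(12p_1)} .$$
Outside this event, $\ell\ge\ell_1=\lceil p_1k/3\rceil$.

Fix $i\ne1$ with $p_i>0$. Restrict the label sequence to classes $1$ and $i$. Let $S_t$ be the number of $i$'s minus the number of 1's among its first $t$ terms. If $i$ wins the race to $\ell$, then $S_{2\ell-1}\ge1$. Put
$$\lambda=\sqrt{p_1/p_i},\qquad\rho=\frac{2\sqrt{p_1p_i}}{p_1+p_i}.$$
Then $\lambda^{S_t}$ is a nonnegative supermartingale with mean $\rho^t$, and $1/\lambda\le\rho$. By the maximal inequality, the probability that $i$ wins a race to any $\ell\ge\ell_1$ is at most
$$\frac{\rho^{2\ell_1-1}}{\lambda}\le\rho^{2\ell_1}=\Big(1-\Big(\frac{p_1-p_i}{p_1+p_i}\Big)^2\Big)^{\ell_1}\le e^{-k\delta^2/(12p_1)} .$$
A union bound completes the proof. ∎

**Remarks.** Theorems 4 and 5 together give the optimal cost $\Theta(m+\log\log k)$. By Theorem 6, the condition $k\ge12\delta^{-2}\log(2m/\epsilon)$ used for IOC in [10] also makes RACE output the Bayes class with probability at least $1-\epsilon$.

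Our upper bounds count probes. They do not predict the running time of metric trees in high dimensions, where a single probe can be expensive. We have not determined the exact cost of IOC for $k<m^3$.

## 5. RELATED WORK

The closest work is the IOC paper [10] and the two-class algorithms of [9]. Both measure their savings experimentally. We know of no earlier lower bound for IOC, or for the families of rules in Theorems 1 and 4.

Frederickson and Johnson [4] gave optimal comparison algorithms for selection from sorted lists. Kaplan et al. [7] simplified them and made them output-sensitive, and our markers are the block representatives used in that work. The information-theoretic lower bound for selection counts the possible neighbor sets, so it does not apply when the output is a single label or bit. Theorem 1 shows that the same bound nevertheless holds for every majority-respecting function of the counts.

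Races of fixed length are classical. They appear in inverse sampling for multinomial selection [1] and in the class-wise nearest neighbor rule of Patrick and Fischer [13]. What RACE adds is a choice of length that is local, respects majorities, and is optimally cheap to compute.

Mount et al. [11] and van der Horst et al. [6] give geometric data structures for the plurality label among the $k$ nearest neighbors in low dimensions. Krauthgamer and Lee [8] and Pestov [14] prove lower bounds for neighbor search. Hiding one slightly closer point, as we do in Theorem 3, is a standard device for such bounds. The point of that theorem is that elimination exposes the hidden point on data where search itself is easy. Finally, IOC resembles instant-runoff voting, whose communication complexity was settled in [2]. The input there is a profile of rankings, and the cost is the number of bits that voters send.
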